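\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\begin{document}
\title{A short convergence proof for discrete high-index saddle dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discrete high-index saddle dynamics searches for a saddle point by reflecting the gradient in a computed unstable subspace. Luo, Zheng, Cheng and Zhang proved that it converges linearly, with an explicit rate and radius, when this subspace is accurate enough. We give a short, self-contained proof of their theorem with the same hypotheses and constants. The idea is to apply the computed reflection to the error. This preserves the length of the error and cancels the reflection in front of the gradient, so that the matrix analysis reduces to a triangle inequality. As a by-product we find the exact worst-case factor of one linearized step, and relax the admissible subspace error from order $1/\kappa$ to $1/\sqrt{\kappa+1}$, where $\kappa$ bounds the condition number of the Hessian.
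\end{abstract}

\begin{keywords}
saddle dynamics, saddle point, reflection, inexact eigenvectors, linear convergence
\end{keywords}

\begin{AMS}
37M05, 37N30, 65L20
\end{AMS}

\section{Introduction}
The saddle points of an energy govern the transitions between its stable states, and they are computed throughout chemistry and materials science. The dimer method \cite{HJ} and the gentlest ascent dynamics \cite{EZ} are standard tools when there is one unstable direction. High-index saddle dynamics \cite{YZZ19} handles any number of unstable directions and underlies the construction of solution landscapes \cite{YWC}.

A critical point $x^*$ of $E:\mathbb R^d\to\mathbb R$ is a non-degenerate index-$k$ saddle point if $\nabla^2E(x^*)$ has $k$ negative and $d-k$ positive eigenvalues. To find such a point, the discrete dynamics iterates
\begin{equation}\label{scheme}
x^{(n+1)}=x^{(n)}-\beta\hat R_n\nabla E(x^{(n)}),\qquad
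\hat R_n=I-2\sum_{i=1}^k\hat v_i^{(n)}\big(\hat v_i^{(n)}\big)^\top ,
\end{equation}
where $\beta>0$ is the step size and the orthonormal vectors $\hat v_i^{(n)}$ approximately span the unstable subspace of $H_n=\nabla^2E(x^{(n)})$. We write $R_n$ for the reflection formed from the exact unstable subspace.

The convergence of index-1 methods was studied in \cite{GOP,LO,ZD}. For general $k$, Luo, Zheng, Cheng and Zhang \cite[Theorem 5.5]{LZCZ} proved an explicit linear rate for (\ref{scheme}) in an explicit ball. Their proof estimates the matrix $I-\beta\hat R_nH_n$, which is in general not symmetric. It expands the computed vectors in the exact eigenbasis, bounds the coefficients through a theorem on distances between subspaces, and splits $\hat R_nH_n$ into a definite part and four remainders. The same expansion is used for a curvature-scaled scheme in \cite{YZZ26}. Related analyses cover stochastic gradients \cite{SZD} and the coupling with a one-step eigenvector update \cite{DS}.

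The shortest treatment of the subspace error known to us rests on the splitting
\begin{equation}\label{split}
I-\beta\hat R_nH_n=(I-\beta R_nH_n)-\beta(\hat R_n-R_n)H_n .
\end{equation}
Zhao \cite[Proposition 4.7]{Zhao} uses it to prove local attraction for a frozen reflector, and Shi, Zhang, Zheng and Zhu \cite[Section 3.2]{SZZZ} use its analogue in continuous time. Neither result is the theorem of \cite{LZCZ}, but that theorem follows on combining (\ref{split}) with \cite[Lemmas 3.1--3.3]{LZCZ}. We take this combination as the proof to improve on.

Both routes analyze products of a reflection with the Hessian. Our observation is that these products can be avoided. Since $\hat R_n$ is orthogonal and $\hat R_n^2=I$,
\[
\|x^{(n+1)}-x^*\|_2=\|\hat R_n(x^{(n)}-x^*)-\beta\nabla E(x^{(n)})\|_2 .
\]
The step is therefore governed by the \emph{distance} between the symmetric matrices $\hat R_n$ and $\beta H_n$. Both are close to $R_n$: the first by hypothesis, and the second by inspection of eigenvalues. What is left is Nesterov's local argument for the gradient method \cite[Section 1.2.3]{Nes}, which \cite{LZCZ} also follows and which we give in full.

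Section 2 fixes the setting. The whole proof consists of Lemma \ref{lem} in Section 3 and Theorem \ref{main} in Section 4. Section 5, which that proof does not need, derives the sharp single-step bound. Section 6 compares the argument with the earlier ones.

\section{Preliminaries}

\subsection{Notation and assumptions}
Let $E$ be twice differentiable with $\nabla E(x^*)=0$, and let $\|\cdot\|_2$ denote the Euclidean norm and its operator norm. Put
\[
e_n=x^{(n)}-x^*,\qquad r_n=\|e_n\|_2,\qquad U=\{x:\|x-x^*\|_2<\delta\}.
\]
The hypotheses on $E$ are those of \cite{LZCZ}.

\begin{assumption}\label{asm}
There are constants $\delta,M>0$ and $0<\mu<L$ such that, for all $x,y\in U$,
\begin{enumerate}
\item[(i)] $\|\nabla^2E(x)-\nabla^2E(y)\|_2\le M\|x-y\|_2$;
\item[(ii)] $\nabla^2E(x)$ has $k$ eigenvalues in $[-L,-\mu]$ and $d-k$ eigenvalues in $[\mu,L]$.
\end{enumerate}
\end{assumption}

We write $\kappa=L/\mu$.

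\subsection{Accuracy of the computed eigenvectors}
For $x^{(n)}\in U$, let $v_1^{(n)},\dots,v_d^{(n)}$ be orthonormal eigenvectors of $H_n$, with eigenvalues $\lambda_1^{(n)}\le\dots\le\lambda_d^{(n)}$. Define
\[
P_n=\sum_{i=1}^kv_i^{(n)}\big(v_i^{(n)}\big)^\top,\qquad
\hat P_n=\sum_{i=1}^k\hat v_i^{(n)}\big(\hat v_i^{(n)}\big)^\top .
\]
The matrices $R_n=I-2P_n$ and $\hat R_n=I-2\hat P_n$ are symmetric and square to $I$. By Assumption \ref{asm}(ii), $R_n$ is the matrix sign of $H_n$ (cf.\ \cite[Proposition 2.1]{Zhao}):
\begin{equation}\label{sign}
R_nv_i^{(n)}=\operatorname{sign}\big(\lambda_i^{(n)}\big)\,v_i^{(n)},\qquad 1\le i\le d.
\end{equation}
As in \cite{LZCZ}, any eigensolver is allowed, provided that for some $\alpha\in[0,1]$
\begin{equation}\label{acc}
\|\hat P_n-P_n\|_2\le\alpha\qquad\text{whenever }x^{(n)}\in U.
\end{equation}
Equivalently, $\|\hat R_n-R_n\|_2\le2\alpha$.

\section{An auxiliary lemma}
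We first show that the iteration converges locally when the distance from $\hat R_n$ to $\beta H_n$ stays uniformly below one.

\begin{lemma}\label{lem}
Let Assumption \ref{asm}(i) hold, and suppose that for some $q>0$
\begin{equation}\label{dist}
\|\hat R_n-\beta H_n\|_2\le1-q\qquad\text{whenever }x^{(n)}\in U.
\end{equation}
If $r_0<\min\{\delta,\hat r\}$, where $\hat r=2q/(\beta M)$, then the iterates (\ref{scheme}) satisfy
\begin{equation}\label{rate}
r_n\le\frac1{(1+q)^n}\,\frac{\hat rr_0}{\hat r-r_0},\qquad n\ge0.
\end{equation}
\end{lemma}

\begin{proof}
Suppose $r_n<\min\{\delta,\hat r\}$. Subtract $x^*$ from (\ref{scheme}) and multiply by $\hat R_n$. Since $\hat R_n^2=I$ and $\nabla E(x^*)=0$,
\[
\hat R_ne_{n+1}=\hat R_ne_n-\beta\nabla E(x^{(n)})
=\int_0^1\big[\hat R_n-\beta\nabla^2E(x^{(n)}-se_n)\big]e_n\,ds .
\]
The left side has norm $r_{n+1}$. By (\ref{dist}) and Assumption \ref{asm}(i), the bracket has norm at most $1-q+\beta Msr_n$. With $\varepsilon=q-\beta Mr_n/2=q(\hat r-r_n)/\hat r>0$, we obtain
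\[
r_{n+1}\le(1-\varepsilon)r_n\le\frac{r_n}{1+\varepsilon}.
\]
In particular $r_{n+1}\le r_n$, so by induction the supposition holds for every $n$. Because $r/(\hat r-r)$ increases on $[0,\hat r)$,
\begin{equation}\label{scalar}
\frac{r_{n+1}}{\hat r-r_{n+1}}\le\frac{r_n}{(1+\varepsilon)\hat r-r_n}
=\frac1{1+q}\,\frac{r_n}{\hat r-r_n}.
\end{equation}
Iterating this and using $r_n/\hat r\le r_n/(\hat r-r_n)$ gives (\ref{rate}).
\end{proof}

\begin{remark}
The quantity in (\ref{scalar}) is, up to a constant, the reciprocal of the one used in \cite{Nes} and \cite[Lemma 3.1]{LZCZ}. The step that differs from those works is the multiplication by $\hat R_n$.
\end{remark}

\section{Convergence rates of index-$k$ saddle dynamics}

\subsection{The case of approximate eigenvectors}
The following is the main theorem of Luo, Zheng, Cheng and Zhang \cite[Theorem 5.5]{LZCZ}.

\begin{theorem}\label{main}
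Let Assumption \ref{asm} and (\ref{acc}) hold, and let
\[
\eta=1-\alpha-\kappa\alpha(\alpha+5)>0,\qquad
\beta=\frac2{L(1-\alpha^2)+\mu(1-\alpha)},\qquad
\hat r=\frac{2\mu\eta}M .
\]
If $r_0<\min\{\delta,\hat r\}$, then the iterates (\ref{scheme}) converge to $x^*$, and
\[
r_n\le\left(1-\frac{2\eta}{\kappa(1-\alpha^2)+1-\alpha+2\eta}\right)^n\frac{\hat rr_0}{\hat r-r_0},\qquad n\ge0.
\]
\end{theorem}

\begin{proof}
Since $\eta>0$ forces $\alpha<1$, we have $\beta\ge2/(L+\mu)$. Hence $1-\beta\mu\le\beta L-1$ and $\beta L\ge1$. Let $x^{(n)}\in U$. By (\ref{sign}), the eigenvalues of the symmetric matrix $R_n-\beta H_n$ have moduli $\big|1-\beta|\lambda_i^{(n)}|\big|\le\beta L-1$. Thus
\begin{equation}\label{tri}
\|\hat R_n-\beta H_n\|_2\le\|\hat R_n-R_n\|_2+\|R_n-\beta H_n\|_2\le2\alpha+\beta L-1 .
\end{equation}
Put $q=\beta\mu\eta$. The definitions give $2/\beta=L(1+5\alpha)+\mu\eta$, so
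\[
1-q=5\alpha\beta L+\beta L-1\ge2\alpha+\beta L-1,
\]
and Lemma \ref{lem} applies. Its radius is $2q/(\beta M)=2\mu\eta/M$. Its factor $1/(1+q)$ is the stated one, because $q=2\eta/(\kappa(1-\alpha^2)+1-\alpha)$.
\end{proof}

\subsection{The cases of exact eigenvectors and of index one}
The other convergence theorems of \cite{LZCZ} need no new estimate. Setting $\alpha=0$ in Theorem \ref{main} gives the step size $2/(L+\mu)$, the radius $2\mu/M$ and the factor $1-2/(\kappa+3)$ of \cite[Theorems 4.2 and 5.2]{LZCZ}. The remaining result, \cite[Theorem 4.5]{LZCZ}, measures the eigenvector error by an angle.

\begin{corollary}
Let Assumption \ref{asm} hold with $k=1$, and suppose that $|(v_1^{(n)})^\top\hat v_1^{(n)}|^2\ge1-a$ whenever $x^{(n)}\in U$, where $0<a<1/2$. Let
\[
\eta=1-2a-2\kappa(a+2\sqrt a)>0,\qquad
\beta=\frac2{L+(1-2a)\mu},\qquad \hat r=\frac{2\mu\eta}M .
\]
If $r_0<\min\{\delta,\hat r\}$, then
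\[
r_n\le\left(1-\frac{2\eta}{\kappa+1-2a+2\eta}\right)^n\frac{\hat rr_0}{\hat r-r_0},\qquad n\ge0.
\]
\end{corollary}

\begin{proof}
The symmetric matrix $\hat P_n-P_n$ has rank at most two and trace zero, and its square has trace $2-2|(v_1^{(n)})^\top\hat v_1^{(n)}|^2\le2a$. Its norm is therefore at most $\sqrt a$. As $\beta\ge2/(L+\mu)$, the bound (\ref{tri}) holds with $\alpha=\sqrt a$. For $q=\beta\mu\eta=2\eta/(\kappa+1-2a)$ we have
\[
1-q=(2a+4\sqrt a)\beta L+\beta L-1\ge2\sqrt a+\beta L-1,
\]
and Lemma \ref{lem} gives the claim.
\end{proof}

\section{A sharp single-step estimate}
The triangle inequality (\ref{tri}) passes through $R_n$. Passing through a suitable multiple of $R_n$ gives the best possible bound for every step size.

\begin{theorem}\label{sharp}
Let Assumption \ref{asm} and (\ref{acc}) hold. For any $\beta>0$, put
\[
\tau=\frac{\beta(L+\mu)}2,\qquad \omega=\frac{\beta(L-\mu)}2,\qquad
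\sigma=\omega+\sqrt{(1-\tau)^2+4\tau\alpha^2}.
\]
Then $\|\hat R_n-\beta H_n\|_2\le\sigma$ whenever $x^{(n)}\in U$. Moreover, $\sigma<1$ if and only if
\begin{equation}\label{cond}
\frac{\beta L}2+(\kappa+1)\alpha^2<1 .
\end{equation}
In that case (\ref{rate}) holds with $q=1-\sigma$ and $\hat r=2q/(\beta M)$, provided that $r_0<\min\{\delta,\hat r\}$.
\end{theorem}

\begin{proof}
Every $\beta|\lambda_i^{(n)}|$ lies in $[\tau-\omega,\tau+\omega]$, so (\ref{sign}) gives $\|\tau R_n-\beta H_n\|_2\le\omega$. Expanding with $R_n^2=\hat R_n^2=I$, as in the classical algebra of two projections \cite[Section I.4.6]{Kato}, we find
\begin{equation}\label{square}
(\hat R_n-\tau R_n)^2=(1-\tau)^2I+\tau(\hat R_n-R_n)^2 .
\end{equation}
Since $\hat R_n-\tau R_n$ is symmetric, its norm is at most $\sigma-\omega$. The triangle inequality proves the first claim. Next,
\[
(1-\omega)^2-(\sigma-\omega)^2=\beta\mu(2-\beta L)-4\tau\alpha^2
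=2\beta\mu\Big(1-\frac{\beta L}2-(\kappa+1)\alpha^2\Big).
\]
Each of the conditions $\sigma<1$ and (\ref{cond}) implies $\omega<1$, so this identity shows that they are equivalent. The last claim is Lemma \ref{lem}.
\end{proof}

Thus every $\alpha<1/\sqrt{\kappa+1}$ is admissible for a suitable step size. By comparison, Theorem \ref{main} requires $\alpha<1/(5\kappa)$. Bounding the two terms of (\ref{split}) gives $\max\{1-\beta\mu,\beta L-1\}+2\alpha\beta L$, which is less than one only if $\alpha<1/(2\kappa)$. This is also the condition in \cite[Theorem 3.2]{SZZZ}.

\medskip
{\bf Example: Attainment of the bound.}
Take $d=2$, $k=1$, $x^*=0$ and
\[
E(x)=\tfrac12(\mu x_2^2-Lx_1^2),\qquad \hat v_1^{(0)}=\big[\sqrt{1-\alpha^2},\ \alpha\big]^\top .
\]
Then $(\hat P_0-P_0)^2=\alpha^2I$ and $\beta H_0=\tau R_0-\omega I$. The matrix $\hat R_0-\tau R_0$ has trace zero, and by (\ref{square}) its square is $(\sigma-\omega)^2I$. Its eigenvalues are therefore $\pm(\sigma-\omega)$, so $\sigma$ is an eigenvalue of $\hat R_0-\beta H_0$. If $x^{(0)}$ is a corresponding eigenvector, however short, then $r_1=\sigma r_0$. Hence (\ref{cond}) is exactly the condition that guarantees a decrease of the Euclidean error at every step near $x^*$. We do not claim that it is necessary for convergence.

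\section{Concluding remarks}
We have proved the convergence theorems of \cite{LZCZ}, with their original constants, by measuring the error after applying the computed reflection. The eigenbasis expansion, the subspace-distance theorem and the block splitting of \cite{LZCZ} are replaced by the single line (\ref{tri}).

Relative to the route through (\ref{split}) the saving is smaller. That route also compares $\hat R_n$ with $R_n$, and it ends with the same scalar recursion. It must, however, estimate three products: $R_nH_n$, which has to be identified as positive definite, $(\hat R_n-R_n)H_n$, and $\hat R_n$ times the Taylor remainder. None of them occurs here. As a result the eigenvector error is separated from the Hessian, and it costs $2\alpha$ in place of $2\alpha\beta L$.

A similar sign change is familiar for linear saddle point systems, where negating one block row passes between a symmetric indefinite matrix and a nonsymmetric positive semidefinite one \cite{BGL}. We do not know of an earlier use of it in the analysis of saddle dynamics. It relies on the orthogonality of $\hat R_n$, so it does not directly cover the scaled schemes of \cite{YZZ26} or the filtered reflectors of \cite{Zhao}.

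\end{document}
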